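\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\def\E{\mathbf{E}}
\def\Pr{\mathbf{P}}
\def\1{\mathbf{1}}
\def\R{\mathbb{R}}
\def\cW{\mathcal{W}}
\def\cZ{\mathcal{Z}}
\def\cL{\mathcal{L}}
\def\cG{\mathcal{G}}
\def\sC{\mathsf{C}}
\def\sI{\mathsf{I}}
\def\gen{\mathrm{gen}}
\def\sg{\mathrm{sg}}
\def\dd{\mathrm{d}}

\title{An Exact Chaining Formula for the Worst-Case\\ Generalization Error of a Learning Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chu and Raginsky bounded the generalization error of a learning algorithm by joining it to a prior through a chain of couplings. We sharpen their chaining bounds and prove a converse with no loss in the constant. For every algorithm, data distribution, and sample size, the infimum of the sharpened bound over chains equals the largest expected generalization error among the losses that satisfy the increment condition. This covers subgaussian, Bernstein, and general cumulant conditions, on finite hypothesis spaces and, for Lipschitz losses, on bounded Polish spaces. A similar identity holds for tail averages. For a simple empirical risk minimizer, the formula has order $\sqrt{\log n/n}$, while earlier chaining and rate-distortion bounds stay bounded away from zero. We also show that the optimal leading constant in the Fernique--Talagrand bound is $3.591\ldots$.
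\end{abstract}

\section{Introduction}

The generalization error measures how far the training performance of a learned hypothesis is from its performance on fresh data. Uniform convergence controls it through the size of the hypothesis class. Information-theoretic bounds \cite{RZ,XR} control it through the dependence of the output on the training sample, or on a single training instance \cite{BZV,ABWR}. The two approaches can be combined by chaining \cite{AB,AAV,Clerico,ZTL}. Chu and Raginsky \cite{CR} unified much of this work by chaining in the space of probability measures, with couplings that may depend on the data. Their main results \cite[Thms.~4 and 5]{CR} are upper bounds, and they left the case of Bernstein increments open.

Later work has treated heavier tails \cite{ZLTS} and has produced two-sided estimates. Liu \cite{Liu1} bounded the value of a subgaussian process at a random index by a rate-distortion integral truncated at the mutual information. For Gaussian processes this is sharp up to constants \cite{Liu2}; related estimates with explicit constants are in \cite{KC}. In these converses the selection rule is chosen adversarially, subject to a prescribed output law and possibly an information budget. They leave open how well a \emph{given} algorithm generalizes. Exactly tight bounds are known for particular problems \cite{ZTL2}, and in terms of information measures computed from the loss values themselves \cite{Dong}.

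We determine, for each algorithm, the best bound that depends on the loss only through an increment condition. Let $W$ be the output of the algorithm, with values in a finite metric space $(\cW,d)$, and let $Z$ be one of its training instances, chosen at random. For subgaussian increments, our main result (Theorem~\ref{thm:main}) reads
\begin{equation}\label{eq:intro}
\sup_{\ell}\E[\gen(W,S)]=\inf\sum_{k=1}^K\E\Big[d(W_k,W_{k-1})\sqrt{2D(P_{Z|W_kW_{k-1}}\|P_Z)}\Big].
\end{equation}
The supremum is over losses whose centered increments are subgaussian with respect to $d$. The infimum is over finite chains of couplings that lead from a data-independent $W_0$ to $W$.

\subsection{The idea, informally}

Put $X_w(z):=\E[\ell(w,Z)]-\ell(w,z)$, so that the expected generalization error is $\E[X_W(Z)]$. Moving one unit of mass from $v$ to $u$, on an event under which $Z$ has law $R$, increases this expectation by at most $d(u,v)\sqrt{2D(R\|P_Z)}$. Adding these prices along a chain gives ``$\le$'' in \eqref{eq:intro}. The converse has two steps.
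\begin{itemize}
\item \textbf{Duality for flows.} Write the signed kernel $P_{W|Z}-P_{W_0}$ as a sum of such moves, without asking whether the mass to be moved is available. The least total price is a sublinear functional. A supporting linear functional turns out to be a loss that obeys the increment condition. This step is modeled on Kantorovich--Rubinstein duality \cite{Villani}; worst-case processes under increment conditions were studied earlier in \cite{Tal90}.
\item \textbf{From flows to chains.} Place a small reserve of mass on every hypothesis and carry out the flow in many small rounds. The reserve keeps all intermediate kernels nonnegative. Subdivision costs nothing, because the law of $Z$ given that a move occurs does not depend on the size of the move.
\end{itemize}

\section{Preliminaries}

\paragraph{Basic notation.} Spaces are standard Borel, logarithms are natural, $0\cdot\infty=0$, and $\langle\mu,f\rangle:=\int f\,\dd\mu$. We write $D(\cdot\|\cdot)$ for relative entropy and $I(\cdot\,;\cdot)$ for mutual information. All proofs are in the appendices.

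\paragraph{Orlicz and subgaussian norms.} For $p\ge1$, let $\psi_p(x):=e^{x^p}-1$ and $\|Y\|_{\psi_p}:=\inf\{c>0:\E\psi_p(|Y|/c)\le1\}$. For centered $Y$, let $\|Y\|_{\sg}$ be the least $\sigma$ such that $\log\E e^{\lambda Y}\le\lambda^2\sigma^2/2$ for all $\lambda\in\R$. By \cite[Thm.~1.1]{LZ},
\begin{equation}\label{eq:LZ}
\sqrt{3/8}\,\|Y\|_{\psi_2}\le\|Y\|_{\sg}\le\sqrt{\log2}\,\|Y\|_{\psi_2}.
\end{equation}

\paragraph{Learning problems.} The sample $S=(Z_1,\dots,Z_n)$ has i.i.d.\ entries with law $P_Z$ on $\cZ$. An algorithm is a Markov kernel $P_{W|S}$ into $\cW$. A loss is a measurable map $\ell:\cW\times\cZ\to\R_+$ with $L(w):=\langle P_Z,\ell(w,\cdot)\rangle<\infty$. We set
\[
X_w(z):=L(w)-\ell(w,z),\qquad \gen(w,S):=\frac1n\sum_{i=1}^nX_w(Z_i).
\]
Let $Z:=Z_J$, where $J$ is uniform on $\{1,\dots,n\}$ and independent of $(S,W)$. Then $\E[\gen(W,S)]=\E[X_W(Z)]$. If $(S,F)$ is independent of $J$, then convexity of relative entropy and its superadditivity with respect to product measures give
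\begin{equation}\label{eq:tensor}
D(P_{Z|F}\|P_Z)\le\tfrac1nD(P_{S|F}\|P_S).
\end{equation}

\paragraph{Increment conditions.} An \emph{envelope} is a family of functions $\phi_{uv}:(0,\infty)\to[0,\infty]$, $u,v\in\cW$, with $\phi_{uu}=0$ and $\phi_{uv}(\lambda)=o(\lambda)$ as $\lambda\downarrow0$. The class $\cL(\phi)$ consists of the losses for which
\begin{equation}\label{eq:increments}
\log\langle P_Z,e^{\lambda(X_u-X_v)}\rangle\le\phi_{uv}(\lambda),\qquad u,v\in\cW,\ \lambda>0.
\end{equation}
The associated \emph{price} is
\[
c_{uv}(r):=\inf_{\lambda>0}\frac{r+\phi_{uv}(\lambda)}{\lambda},\qquad 0\le r<\infty.
\]
It is finite and nondecreasing in $r$, and $c_{uv}(0)=c_{uu}(r)=0$. We put $c_{uu}(\infty):=0$ and $c_{uv}(\infty):=\infty$ for $u\ne v$, and we assume that $c$ is jointly measurable.

\section{Two decorrelation inequalities}\label{sec:decor}

We use the following standard inequalities in place of the decorrelation lemma of \cite{CR}. The first is a form of the transportation lemma \cite[Lemma~4.18]{BLM}, and the second is the usual Hellinger estimate.

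\begin{lemma}\label{lem:decor}
Let $P,R$ be probability measures with $D(R\|P)<\infty$, and let $f$ be integrable under both.
\begin{enumerate}
\item[(i)] If $\log\langle P,e^{\lambda f}\rangle\le\phi_{uv}(\lambda)$ for all $\lambda>0$, then
\begin{equation}\label{eq:transport}
\langle R,f\rangle\le c_{uv}\big(D(R\|P)\big).
\end{equation}
Conversely, if $f$ is bounded and \eqref{eq:transport} holds for each tilted law $R\propto e^{\lambda f}P$, $\lambda>0$, then $\log\langle P,e^{\lambda f}\rangle\le\phi_{uv}(\lambda)$ for all $\lambda>0$.
\item[(ii)] $|\langle R,f\rangle-\langle P,f\rangle|\le\big(\|f\|_{L^2(P)}+\|f\|_{L^2(R)}\big)\sqrt{D(R\|P)}$.
\end{enumerate}
\end{lemma}

Because (i) can be reversed, passing from the increment condition to the price loses nothing. This is what makes an exact formula possible.

\section{Estimates via chaining on a single instance}\label{sec:upper}

A \emph{chain} from a prior $Q$ on $\cW$ to $P_{W|Z}$ has two ingredients. The first is a finite sequence of kernels
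\[
P_{W_0|Z}=Q,\quad P_{W_1|Z},\quad\dots,\quad P_{W_K|Z}=P_{W|Z}.
\]
The second is, for each $k$, a kernel $P_{F_k|Z}$ for the \emph{link} $F_k=(W_k,W_{k-1},A_k)$. Its first two coordinates couple $P_{W_k|Z}$ and $P_{W_{k-1}|Z}$, and $A_k$ is an optional label. Write
\[
D_k:=D(P_{Z|F_k}\|P_Z),\qquad \hat d_k:=\|\ell(W_k,\cdot)-\ell(W_{k-1},\cdot)\|_{L^2(P_{Z|F_k})};
\]
both are functions of $F_k$. Also let $d_\ell(u,v):=\|\ell(u,\cdot)-\ell(v,\cdot)\|_{L^2(P_Z)}$.

\begin{theorem}\label{thm:upper}
Take any chain along which each $X_{W_k}(Z)$ is integrable, as is automatic for finite $\cW$ or bounded $\ell$. If $\ell\in\cL(\phi)$, then
\begin{equation}\label{eq:upper1}
\E[\gen(W,S)]\le\sum_{k=1}^K\E\big[c_{W_kW_{k-1}}(D_k)\big].
\end{equation}
Without any increment condition,
\begin{equation}\label{eq:upper2}
\E[\gen(W,S)]\le\sum_{k=1}^K\E\Big[\big(d_\ell(W_k,W_{k-1})+\hat d_k\big)\sqrt{D_k}\Big].
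\end{equation}
\end{theorem}

We call the right-hand side of \eqref{eq:upper1} the \emph{cost} of the chain. For Markov chains obtained by post-processing $W$, bounds of this form are due to Zhou, Tian, and Liu \cite{ZTL}. Data-dependent couplings come from \cite{CR}. Theorem~\ref{thm:upper} combines the two ideas, and Proposition~\ref{prop:example} will show that neither is enough alone.

We now compare with \cite{CR}. That paper takes couplings $P_{W_kW_{k-1}|S}$ leading from a prior to $P_{W|S}$, and probability measures $\rho_k$ on $\cW^2$. Let $h_k:=\dd P_{W_kW_{k-1}|S}/\dd\rho_k$, and define $d_{S,\ell}$ like $d_\ell$, with the empirical law of $S$ in place of $P_Z$. Its Theorem~4 states that
\begin{equation}\label{eq:CR4}
\E[\gen(W,S)]\le\sqrt{\frac{48}n}\sum_{k}\Big(\E\big[(d_\ell+d_{S,\ell})(W_k,W_{k-1})\psi_2^{-1}(h_k)\big]+\langle\rho_k,d_\ell\rangle\Big).
\end{equation}
Its Theorem~5 states that, if
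\begin{equation}\label{eq:CRhyp}
\Big\|\sum_{i=1}^n\big(X_u(Z_i)-X_v(Z_i)\big)\Big\|_{\psi_2}\le\sqrt n\,d(u,v),\qquad u,v\in\cW,
\end{equation}
then
\begin{equation}\label{eq:CR5}
\E[\gen(W,S)]\le\sqrt{\frac2n}\sum_k\Big(\E\big[d(W_k,W_{k-1})\psi_2^{-1}(h_k)\big]+\langle\rho_k,d\rangle\Big).
\end{equation}

\begin{proposition}\label{prop:compare}
For any such couplings and measures $\rho_k$, labels can be chosen so that each summand of \eqref{eq:upper2} is at most the corresponding summand of \eqref{eq:CR4}. Moreover, \eqref{eq:CRhyp} implies \eqref{eq:increments} with $\phi_{uv}(\lambda)=(\log2)\lambda^2d^2(u,v)/2$. For this envelope, labels can be chosen so that each summand of \eqref{eq:upper1} is at most the corresponding summand of \eqref{eq:CR5}.
\end{proposition}

Thus Theorem~\ref{thm:upper} implies both results, with their constants. The constant $1$ in \eqref{eq:upper2} is optimal. Indeed, take $n=K=1$, $P_Z(B)=\eta$, $W=\1_{\{Z\notin B\}}$, $W_0=0$, and $\ell(w,z)=w\1_B(z)$. The two sides are $\eta(1-\eta)$ and $(1-\eta)\sqrt{-\eta\log(1-\eta)}$, and their ratio tends to $1$ as $\eta\to0$.

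\section{Exactness of the chaining estimate}\label{sec:exact}

Let $\sC_\phi$ be the infimum of the costs of all chains from a prior to $P_{W|Z}$. The following is our main result.

\begin{theorem}\label{thm:main}
Let $\cW$ be finite. For every $P_Z$, every $n$, every algorithm $P_{W|S}$, and every envelope $\phi$,
\[
\sup_{\ell\in\cL(\phi)}\E[\gen(W,S)]=\sC_\phi.
\]
The supremum may be restricted to bounded losses. The infimum may be restricted to chains without labels that start from any prescribed prior.
\end{theorem}

Consequently, any bound that is valid on $\cL(\phi)$ and depends only on $(P_Z,n,P_{W|S},\phi)$ is at least $\sC_\phi$, whatever its method of proof. The envelope $\lambda^2d^2/2$ has price $d\sqrt{2r}$, which gives \eqref{eq:intro}. By \eqref{eq:LZ}, the worst case under the Orlicz condition \eqref{eq:CRhyp} lies between $\sqrt{3/8}$ and $\sqrt{\log2}$ times the value of \eqref{eq:intro}.

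The theorem also settles the Bernstein case raised in \cite[Sec.~9]{CR}. The price of the Bernstein envelope is computed in \cite[Sec.~2.4]{BLM}, and substituting it gives the following.

\begin{corollary}
Let $d_1,d_2$ be metrics on a finite set $\cW$. Let $\phi_{uv}(\lambda)=\frac{\lambda^2d_2^2(u,v)}{2(1-\lambda d_1(u,v))}$ if $\lambda d_1(u,v)<1$, and $\phi_{uv}(\lambda)=\infty$ otherwise. Then
\[
\sup_{\ell\in\cL(\phi)}\E[\gen(W,S)]=\inf_{\text{\rm chains}}\sum_k\E\Big[d_2(W_k,W_{k-1})\sqrt{2D_k}+d_1(W_k,W_{k-1})D_k\Big].
\]
\end{corollary}

On an uncountable space, \eqref{eq:increments} does not detect changes of each $X_w$ on a $P_Z$-null set, although such changes can affect $\E[X_W(Z)]$. We therefore add a regularity assumption. For $0<\Lambda<\infty$, let $\cL^\Lambda(\phi)$ consist of the losses in $\cL(\phi)$ for which $w\mapsto X_w(z)$ is $\Lambda$-Lipschitz for every $z$. Define $\sC_\phi^\Lambda$ like $\sC_\phi$, using the price $\min\{c_{uv},\Lambda d(u,v)\}$.

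\begin{theorem}\label{thm:polish}
Let $(\cW,d)$ be a bounded Polish metric space, and let $(u,v)\mapsto\phi_{uv}(\lambda)$ be upper semicontinuous for each $\lambda$. For every $P_Z$, $n$, $P_{W|S}$, and $\Lambda$,
\[
\max_{\ell\in\cL^\Lambda(\phi)}\E[\gen(W,S)]=\sC_\phi^\Lambda.
\]
\end{theorem}

Letting $\Lambda\uparrow\infty$ gives the worst case when the Lipschitz constant is unrestricted.

The improvement over earlier bounds can be polynomial in $n$. Our example is in the spirit of the lower-bound constructions in \cite{Hag}. Let $n\ge2$, let $P_Z$ be uniform on $\{1,\dots,n\}\times\{\pm1\}$, and let $\cW=\{\pm1\}^n$ with $d(u,v)=\|u-v\|_2/\sqrt n$. Let $W(j)$ be the majority label of the training instances $(j,y)$ located at $j$, with ties broken by independent fair coins. This is empirical risk minimization for the zero-one loss. By symmetry,
\begin{equation}\label{eq:channel}
\Pr[W=w\mid Z=(j,y)]=2^{-n}\big(1+\beta\,y\,w(j)\big)
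\end{equation}
for some $\beta=\beta_n$.

\begin{proposition}\label{prop:example}
In this example $1/e\le\beta\le1$, and for $\phi=\lambda^2d^2/2$,
\[
\beta\sqrt{\frac{2\log n}n}\le\sC_\phi\le\beta\sqrt{\frac{2\log(2n)}n}.
\]
In contrast:
\begin{enumerate}
\item[(i)] The right-hand side of \eqref{eq:CR5} is at least $1/(2e)$ for all choices of couplings and measures $\rho_k$.
\item[(ii)] Suppose that $Z-W-(W_k)_{k\ge0}$ is a Markov chain, $W_0$ is independent of $Z$, and $W_k\to W$ in probability. Then the links $(W_k,W_{k-1})$ have total cost at least $1/e$.
\item[(iii)] With $r(\varepsilon):=\inf\{I(W;U):\E d^2(W,U)\le\varepsilon^2\}$,
\[
\int_0^1\sqrt{\min\{r(\varepsilon)/n,\ I(Z;W)\}}\,\dd\varepsilon\ge\frac1{e\sqrt2}.
\]
\end{enumerate}
\end{proposition}

Part (ii) concerns individual-sample stochastic chaining \cite[Thm.~2]{ZTL}. Since $I(S;W)\ge nI(Z;W)$, part (iii) covers the rate-distortion bound \cite[Thm.~2]{Liu1}, whether it is applied with the information in the whole sample or in one instance.

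\section{Tail estimates}\label{sec:tails}

An increment condition controls only differences between hypotheses. For tail estimates we therefore fix a prior $Q$ and consider
\[
\Gamma_\ell:=\gen(W,S)-\langle Q,\gen(\cdot,S)\rangle.
\]
For $0<\delta\le1$, let $\mathcal R_\delta$ be the set of laws of $(S,W)$ whose density with respect to $P_{SW}$ is at most $1/\delta$ and is bounded away from zero. The mean of the upper $\delta$-tail of $\Gamma_\ell$, or conditional value at risk, is
\[
\mathrm{CVaR}_\delta(\Gamma_\ell):=\sup_{P'\in\mathcal R_\delta}\E_{P'}[\Gamma_\ell].
\]
Mixing with $P_{SW}$ shows that the lower bound on the density does not affect this supremum.

For a law $\pi$ on $\cZ\times\cW$, let $\sC_\phi(\pi,Q)$ be the infimum of the costs of chains from $Q$ to $\pi_{W|Z}$. Here $Z$ has law $\pi_Z$, but the second argument of each divergence $D_k$ remains $P_Z$.

\begin{theorem}\label{thm:tail}
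Let $\cW$ be finite, and let $P'_{ZW}$ be the law of $(Z_J,W)$ when $(S,W)\sim P'$. Then
\[
\sup_{\ell\in\cL(\phi)}\mathrm{CVaR}_\delta(\Gamma_\ell)=\sup_{P'\in\mathcal R_\delta}\sC_\phi(P'_{ZW},Q).
\]
In particular, for each $\ell\in\cL(\phi)$, the variable $\Gamma_\ell$ exceeds the right-hand side with probability at most $\delta$.
\end{theorem}

\section{The optimal constant in the Fernique--Talagrand bound}\label{sec:FT}

Let $(T,d)$ be a finite metric space with diameter $\Delta>0$ and closed balls $B(t,\varepsilon)$. Let $(X_t)_{t\in T}$ be a centered process with $\|X_u-X_v\|_{\psi_p}\le d(u,v)$, where $p\ge1$. For a probability measure $\mu$ on $T$, put
\[
\sI_\mu(t):=\int_0^\Delta\Big(\log\frac1{\mu(B(t,\varepsilon))}\Big)^{1/p}\dd\varepsilon.
\]
Theorem~8 of \cite{CR} recovers the majorizing measure bound $\E X_\tau\lesssim\E\,\sI_\mu(\tau)+\Delta$ of Fernique and Talagrand \cite{Fer,Tal87}. The leading constant reported in its proof is $2^{2+2/p}$. The optimal one is
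\[
\kappa:=\min_{q>1}\frac{1+q}{\log q}=3.591\ldots
\]

\begin{theorem}\label{thm:FT}
For every $\mu$ and every random element $\tau$ of $T$,
\[
\E X_\tau\le\kappa\,\E\,\sI_\mu(\tau)+\kappa\Delta\,\psi_p^{-1}(2).
\]
With probability at least $1-\delta$, simultaneously for all $t\in T$,
\[
X_t-\langle\mu,X\rangle\le\kappa\,\sI_\mu(t)+\kappa\Delta\,\psi_p^{-1}(2/\delta).
\]
Conversely, fix $p\ge1$. If constants $\kappa',C\ge0$ satisfy $\E\max_tX_t\le\kappa'\max_t\sI_\mu(t)+C\Delta$ for all such $T$, $X$, and $\mu$, then $\kappa'\ge\kappa$.
\end{theorem}

The proof resamples the index between consecutive scales, so that each link pays for the measure of one ball instead of two. It also shifts the scales at random. That device and the number $\kappa$ are familiar from search and latency problems \cite{KRT,GK}. For simultaneous pointwise bounds up to constants, see \cite{LX,HS}; our contribution here is the optimal constant.

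\section{Conclusion and future work}

Chaining in the space of measures, carried out on one training instance and priced by the transportation lemma, computes the worst-case generalization error of each algorithm exactly. A smaller bound must use more about the loss than its increment condition.

The formula is variational, it depends on $P_Z$, and the chains constructed in the converse can be very long. It would be useful to know when short chains are nearly optimal, and to remove the Lipschitz assumption from Theorem~\ref{thm:polish}.

\appendix

\section{Elementary facts}

\begin{proposition}\label{prop:layer}
Let $h\ge0$ be a random variable with $\Pr[h>0]\le b$, and let $t(a):=\Pr[h>a]$. For $\alpha>1$ and $0\le\theta<1-1/\alpha$,
\[
\int_0^\infty t(a)\sqrt{\log\frac1{t(a)}}\,\dd a\le\sqrt\alpha\,\E[h\psi_2^{-1}(h)]+\frac{b^\theta}{\sqrt{2e(1-\theta)}\,\big(\alpha(1-\theta)-1\big)}.
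\]
\end{proposition}

\begin{proof}
Let $g(a):=\sqrt{\alpha\log(1+a)}$, and write $t(a)=e^{-x^2}$ where $t(a)>0$. Since $t(a)\le b$, and $x^2\ge g^2+(x-g)^2$ for $x\ge g$,
\[
t(a)\big(x-g(a)\big)\le b^\theta e^{-(1-\theta)g(a)^2}\sup_{y\ge0}ye^{-(1-\theta)y^2}=\frac{b^\theta(1+a)^{-\alpha(1-\theta)}}{\sqrt{2e(1-\theta)}}.
\]
Integrate in $a$, and use $\int_0^\infty tg=\E\int_0^hg\le\E[hg(h)]$.
\end{proof}

\begin{proposition}\label{prop:cosh}
For $n\ge2$ and $x\in\R$, we have $1+(\cosh x-1)/n\le\exp\big(x^2/(4\log n)\big)$.
\end{proposition}

\begin{proof}
Put $s=\log n$. Comparing the coefficients of $x^{2k}$, it suffices to show that $(4s)^kk!/(2k)!\le e^s$ for $k\ge1$. We have $\binom{2k}k\ge4^k/(2\sqrt k)$ and $s^ke^{-s}\le k^ke^{-k}\le k!/\sqrt{2\pi k}$. Hence the left-hand side is at most $2\sqrt k\,s^k/k!\le2e^s/\sqrt{2\pi}\le e^s$.
\end{proof}

\section{Deferred proofs}

\subsection{Proofs for Section~\ref{sec:decor}}

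\paragraph{Proof of Lemma~\ref{lem:decor}.} (i) The Donsker--Varadhan inequality gives $\lambda\langle R,f\rangle\le D(R\|P)+\phi_{uv}(\lambda)$ for each $\lambda>0$, which is \eqref{eq:transport}. Conversely, for $R\propto e^{\lambda f}P$ and $r=D(R\|P)$,
\[
\log\langle P,e^{\lambda f}\rangle=\lambda\langle R,f\rangle-r\le\lambda c_{uv}(r)-r\le\phi_{uv}(\lambda).
\]

(ii) Let $h=\dd R/\dd P$ and factor $h-1=(\sqrt h+1)(\sqrt h-1)$. By the Cauchy--Schwarz and triangle inequalities,
\[
|\langle P,f(h-1)\rangle|\le\big(\|f\|_{L^2(R)}+\|f\|_{L^2(P)}\big)\|\sqrt h-1\|_{L^2(P)}.
\]
Finally, $\|\sqrt h-1\|^2_{L^2(P)}=2-2\langle P,\sqrt h\rangle\le-2\log\langle R,h^{-1/2}\rangle\le D(R\|P)$ by Jensen's inequality. \qed

\subsection{Proofs for Section~\ref{sec:upper}}

\paragraph{Proof of Theorem~\ref{thm:upper}.} Telescoping and conditioning on each link gives
\begin{equation}\label{eq:telescope}
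\E[X_W(Z)]-\E[X_{W_0}(Z)]=\sum_{k=1}^K\E\big\langle P_{Z|F_k},X_{W_k}-X_{W_{k-1}}\big\rangle.
\end{equation}
Since $W_0$ is independent of $Z$, we have $\E[X_{W_0}(Z)]=0$. For \eqref{eq:upper1}, apply Lemma~\ref{lem:decor}(i) to each term. For \eqref{eq:upper2}, apply Lemma~\ref{lem:decor}(ii) with $f=\ell(W_k,\cdot)-\ell(W_{k-1},\cdot)$. Where $D_k=\infty$, either the claimed bound on the term is infinite or the term is zero. \qed

\paragraph{Proof of Proposition~\ref{prop:compare}.} Averaging the given kernels over $S$ conditionally on $Z$ produces a chain in our sense. Fix a link and omit the index $k$.

We start with \eqref{eq:CR5}. Summing $n$ i.i.d.\ copies of a centered variable multiplies $\|\cdot\|_{\sg}$ by exactly $\sqrt n$. Thus \eqref{eq:LZ} and \eqref{eq:CRhyp} give the stated envelope, whose price is $d\sqrt{2r\log2}$.

Given $S$ and the pair $(u,v)$, draw the label $A$ uniformly from $(0,h(S,u,v))$. The joint law of $(S,F)$ is then
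\[
\1_{\{0<a<h(s,u,v)\}}\,P_S(\dd s)\,\rho(\dd u,\dd v)\,\dd a.
\]
Put $t_{uv}(a):=P_S[h(\cdot,u,v)>a]$. The link $F$ has density $t_{uv}(a)$ with respect to $\rho\otimes\dd a$. Given $F=(u,v,a)$, the sample has law $P_S$ conditioned on an event of probability $t_{uv}(a)$. By \eqref{eq:tensor}, the link costs at most
\[
\sqrt{\frac{2\log2}n}\int d(u,v)\int_0^\infty t_{uv}(a)\sqrt{\log\frac1{t_{uv}(a)}}\,\dd a\,\rho(\dd u,\dd v).
\]
Apply Proposition~\ref{prop:layer} with $\alpha=1/\log2$, $\theta=0$, and $b=1$. Its remainder term is less than $1$, so we obtain the summand of \eqref{eq:CR5}.

For \eqref{eq:CR4}, we may assume $\langle\rho,d_\ell\rangle<\infty$. Pairs with $d_\ell(u,v)=0$ contribute nothing. For the other pairs, let $N$ be the least integer $j\ge0$ with $d_{S,\ell}(u,v)\le2^jd_\ell(u,v)$, and use the label $(N,A)$. Markov's inequality for $d_{S,\ell}^2$ gives $P_S[N=j]\le b_j$, where $b_0=1$ and $b_j=4^{1-j}$ for $j\ge1$. On $\{N=j\}$,
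\[
\hat d^{\,2}=\E[d^2_{S,\ell}\mid F]\le4^jd_\ell^2,\qquad(1+2^j)d_\ell\le2(d_\ell+d_{S,\ell}).
\]
Repeat the preceding computation for each $h\1_{\{N=j\}}$, now with $\alpha=12$, $\theta=3/4$, and $b=b_j$. The summand of \eqref{eq:upper2} is at most
\[
\frac{2\sqrt{12}}{\sqrt n}\,\E\big[(d_\ell+d_{S,\ell})\psi_2^{-1}(h)\big]+\frac{\langle\rho,d_\ell\rangle}{\sqrt{2en}}\sum_{j\ge0}(1+2^j)b_j^{3/4}.
\]
The series equals $2+(1-2^{-3/2})^{-1}+2(1-2^{-1/2})^{-1}<11$. Since $2\sqrt{12}=\sqrt{48}$ and $11/\sqrt{2e}<\sqrt{48}$, the claim follows. \qed

\subsection{Proofs for Section~\ref{sec:exact}}

We prove a statement that also covers the tail estimates. Recall $\sC_\phi(\pi,Q)$ from Section~\ref{sec:tails}.

\begin{proposition}\label{prop:dual}
Let $\cW$ be finite and let $Q$ be a prior. Let $\pi$ be a law on $\cZ\times\cW$ with $\pi_Z=gP_Z$, where $0<g_0\le g\le g_1<\infty$ for constants $g_0,g_1$. Then
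\[
\sup_{\ell\in\cL(\phi)}\langle\pi-\pi_Z\otimes Q,X\rangle=\sC_\phi(\pi,Q).
\]
Bounded losses and chains without labels suffice.
\end{proposition}

\begin{proof}
The inequality ``$\le$'' follows from \eqref{eq:telescope} with $Z\sim\pi_Z$ and from Lemma~\ref{lem:decor}(i). All terms are integrable, because $\cW$ is finite and $g$ is bounded.

For the converse, regard $\pi_{W|Z=z}$ and $Q$ as vectors in $\R^\cW$, and put
\[
\xi(z):=g(z)\big(\pi_{W|Z=z}-Q\big).
\]
A \emph{flow} for a map $\zeta:\cZ\to\R^\cW$ is a finite, possibly empty, representation
\begin{equation}\label{eq:flow}
\zeta(z)=\sum_jm_jr_j(z)(\delta_{u_j}-\delta_{v_j})\qquad P_Z\text{-a.e.},
\end{equation}
where $m_j>0$, $u_j\ne v_j$, and each $r_j$ is a bounded probability density with respect to $P_Z$. Its cost is $\sum_jm_jc_{u_jv_j}(D(r_jP_Z\|P_Z))$.

\emph{Step 1: $\sC_\phi(\pi,Q)$ is at most the cost of any flow for $\xi$.} Fix such a flow and $\eta\in(0,1)$. Let $\upsilon$ be the uniform law on $\cW$, and define
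\[
p_t(z):=\eta\upsilon+(1-\eta)\big((1-t)Q+t\,\pi_{W|Z=z}\big),\qquad0\le t\le1.
\]
Choose a positive integer $M$ with $\sum_jm_j\|r_j\|_\infty/(Mg_0)\le\eta/|\cW|$.

We pass from $p_{i/M}$ to $p_{(i+1)/M}$ in a round that has one link for each $j$. Given $Z=z$, that link moves the mass
\[
\frac{(1-\eta)m_jr_j(z)}{Mg(z)}
\]
from $v_j$ to $u_j$ and leaves all other mass in place. At the start of a round every point has mass at least $\eta/|\cW|$, and the total mass moved during the round is no larger. Hence each link is a coupling of probability kernels. By \eqref{eq:flow}, the round ends at $p_{(i+1)/M}$.

In link $j$ of a round, the only possible off-diagonal value of $(W_k,W_{k-1})$ is $(u_j,v_j)$. It has probability $(1-\eta)m_j/M$, and given this value, $Z$ has law $r_jP_Z$. Diagonal values cost nothing. The $M$ rounds therefore cost exactly $1-\eta$ times the cost of the flow.

It remains to join $Q$ to $p_0$, and $p_1$ to $\pi_{W|Z}$. Take a variable with conditional law $Q$ or $\pi_{W|Z}$, respectively. Couple it with a copy that is replaced, with probability $\eta$, by an independent uniform point. The pair is off the diagonal with probability at most $\eta$. Given an off-diagonal value, the law of $Z$ is either $\pi_Z$ or one of the laws $\pi_{Z|W=u}$ with $\pi_W(u)>0$. These finitely many laws have bounded densities and do not depend on $\eta$. The two links thus cost $O(\eta)$. Let $\eta\downarrow0$.

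\emph{Step 2: reduction to a finite partition.} Fix a new $\eta>0$ and a point $w_0\in\cW$. Since $\xi$ is bounded, there is a finite partition $\cG$ of $\cZ$ into sets of positive measure such that $\xi':=\E_{P_Z}[\xi\mid\cG]$ satisfies $|\xi_w-\xi'_w|\le\eta$ a.e.\ for every $w$. Each $r_w:=1+(\xi_w-\xi_w')/\eta$ is a probability density bounded by $2$. The coordinates of $\xi-\xi'$ sum to zero, so
\[
\xi-\xi'=\sum_{w\ne w_0}\big[\eta\,r_w(\delta_w-\delta_{w_0})+\eta(\delta_{w_0}-\delta_w)\big].
\]
This is a flow of cost at most $C\eta$, where $C:=\sum_wc_{ww_0}(\log2)<\infty$.

\emph{Step 3: construction of the loss.} Let $\mathcal V$ be the finite-dimensional space of $\cG$-measurable maps $\cZ\to\R^\cW$ whose coordinates sum to zero. For $\zeta\in\mathcal V$, let $N(\zeta)$ be the infimum of the costs of flows for $\zeta$ with $\cG$-measurable densities. Such flows exist: use the densities $\1_G/P_Z(G)$, $G\in\cG$. Flows can be added and rescaled, so $N$ is finite, nonnegative, and sublinear. Steps 1 and 2 give
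\[
\sC_\phi(\pi,Q)\le N(\xi')+C\eta.
\]

By the Hahn--Banach theorem, some linear functional on $\mathcal V$ is dominated by $N$ and equals $N(\xi')$ at $\xi'$. Write it as $\zeta\mapsto\sum_w\langle P_Z,\zeta_wf_w\rangle$, with $\cG$-measurable $f_w$. Subtracting $f_{w_0}$ from every $f_w$ does not change the functional, so we may assume $f_{w_0}=0$. Flows with a single term show that
\[
\langle rP_Z,f_u-f_v\rangle\le c_{uv}\big(D(rP_Z\|P_Z)\big)
\]
for all $u,v$ and all $\cG$-measurable densities $r$.

Taking $r=1$, with both orders of $u$ and $v$, shows that every $f_w$ is centered under $P_Z$. The exponential tilts of $P_Z$ by $f_u-f_v$ have $\cG$-measurable densities. The converse part of Lemma~\ref{lem:decor}(i) therefore shows that $f$ satisfies \eqref{eq:increments}. Thus $\ell(w,z):=\|f\|_\infty-f_w(z)$ is a bounded loss in $\cL(\phi)$ with $X=f$, and
\[
\langle\pi-\pi_Z\otimes Q,X\rangle=\sum_w\langle P_Z,\xi_wf_w\rangle=\sum_w\langle P_Z,\xi'_wf_w\rangle=N(\xi')\ge\sC_\phi(\pi,Q)-C\eta.
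\]
Let $\eta\downarrow0$. No labels were used in Step 1, so the proof is complete.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.} Apply Proposition~\ref{prop:dual} with $\pi=P_{ZW}$, and note that $\langle P_Z\otimes Q,X\rangle=0$ for every $Q$. \qed

\paragraph{Proof of Theorem~\ref{thm:polish}.} Fix a dense sequence $w_1,w_2,\dots$ in $\cW$. For $\ell\in\cL^\Lambda(\phi)$, the differences $X_w-X_{w_1}$ are uniformly bounded, so \eqref{eq:telescope} applies to every chain. Each conditional expectation there is bounded both by the original price and by $\Lambda d$. This proves ``$\le$''.

For the converse, let $W^j$ be the first nearest point to $W$ among $w_1,\dots,w_j$. Then $\eta_j:=\E d(W,W^j)\to0$. The envelope $\min\{\phi_{uv}(\lambda),\lambda\Lambda d(u,v)\}$ has price $\min\{c_{uv},\Lambda d(u,v)\}$ on $[0,\infty)$. Any chain ending at $W^j$ can be extended to $W$ at an additional truncated cost of at most $\Lambda\eta_j$. Theorem~\ref{thm:main}, applied to $W^j$, thus gives centered functions $X^j_w$, $w\in\{w_1,\dots,w_j\}$, that obey this envelope and satisfy
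\[
\E[X^j_{W^j}(Z)]\ge\sC^\Lambda_\phi-\Lambda\eta_j-1/j.
\]
We may assume $X^j_{w_1}=0$. Letting $\lambda\to\infty$ in the envelope gives $|X^j_u-X^j_v|\le\Lambda d(u,v)$ a.s. Hence the functions are uniformly bounded a.s., and for $i\le j$,
\begin{equation}\label{eq:limit}
\E[X^j_{W^i}(Z)]\ge\sC^\Lambda_\phi-\Lambda(\eta_i+2\eta_j)-1/j.
\end{equation}

Pass to a subsequence along which $X^j_{w_i}$ converges weakly in $L^2(P_Z)$ to a limit $X_{w_i}$, for every $i$. Centering, the Lipschitz bounds, and \eqref{eq:increments} define convex sets that are norm-closed, the last by Fatou's lemma. They therefore pass to the weak limit.

Set the limit functions to zero on the null set where one of the countably many Lipschitz bounds fails, and extend them to $\cW$ by continuity. The extension $X$ is bounded, jointly measurable, and centered. It satisfies \eqref{eq:increments} by upper semicontinuity of $\phi$. So $\ell:=\|X\|_\infty-X$ belongs to $\cL^\Lambda(\phi)$.

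For fixed $i$, the left-hand side of \eqref{eq:limit} is a weakly continuous function of $(X^j_{w_1},\dots,X^j_{w_i})$. It follows that
\[
\E[X_W(Z)]\ge\E[X_{W^i}(Z)]-\Lambda\eta_i\ge\sC^\Lambda_\phi-2\Lambda\eta_i.
\]
Let $i\to\infty$. \qed

\paragraph{Proof of Proposition~\ref{prop:example}.} Given $Z=(j,y)$, let $\Sigma$ be the sum of the labels of the other instances at $j$. It is symmetric, so
\[
\beta=\E\,\mathrm{sign}(1+\Sigma)=\Pr[\Sigma\in\{0,1\}]\ge(1-1/n)^{n-1}\ge1/e.
\]

For the upper bound on $\sC_\phi$, take $W_0$ uniform and independent of $Z=(j,y)$. Obtain $W_1$ by overwriting coordinate $j$ with $y$, with probability $\beta$. Then $W_1$ has the conditional law \eqref{eq:channel}. The two points differ with probability $\beta/2$. In that case they are at distance $2/\sqrt n$ and they determine $Z$, so $D_1=\log(2n)$. The cost is $\beta\sqrt{2\log(2n)/n}$.

For the lower bound, take $\ell(w,(j,y))=a(1-y\,w(j))$ with $a=\sqrt{2\log n/n}$. Its expected generalization error is $a\beta$. If $u$ and $v$ differ in $m$ coordinates, Proposition~\ref{prop:cosh} gives
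\[
\langle P_Z,e^{\lambda(X_u-X_v)}\rangle=1+\frac mn\big(\cosh(2a\lambda)-1\big)\le\Big(1+\frac{\cosh(2a\lambda)-1}n\Big)^m\le e^{2m\lambda^2/n}.
\]
Since $d^2(u,v)=4m/n$, this loss is in $\cL(\phi)$.

(i) Let $Y_w(S):=w\cdot\E[W|S]/(2\sqrt n)$. The output $W$ is uniform on the cube, so Jensen's inequality gives $\|Y_u-Y_v\|_{\sg}\le d(u,v)/2$. By \eqref{eq:LZ}, $\|Y_u-Y_v\|_{\psi_2}\le d(u,v)$. Regard $S$ as a single instance, and apply \eqref{eq:CR5} with sample size one to the loss $\sqrt n/2-Y_w$. This shows that the original right-hand side of \eqref{eq:CR5} is at least
\[
\frac{\E[Y_W(S)]}{\sqrt n}=\frac{\E\|\E[W|S]\|_2^2}{2n}\ge\frac1{2e}.
\]
The last step holds because each location occurs exactly once in $S$ with probability $(1-1/n)^{n-1}$.

(ii) Let $F_k=(W_k,W_{k-1})$ and $m_k:=\E[W|F_k]$. By \eqref{eq:channel} and the Markov property,
\[
P_{Z|F_k}(j,y)=\frac{1+\beta\,y\,m_k(j)}{2n}.
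\]
Pinsker's inequality at each $j$ gives $2D_k\ge\beta^2\|m_k\|_2^2/n$. By Cauchy--Schwarz,
\[
\E\big[d(W_k,W_{k-1})\sqrt{2D_k}\big]\ge\frac\beta n\E[(W_k-W_{k-1})\cdot m_k]=\frac\beta n\E[(W_k-W_{k-1})\cdot W].
\]
The analogous formula for $P_{Z|W_0}$ and the independence of $Z$ and $W_0$ force $\E[W|W_0]=0$. The right-hand sides therefore sum to $\beta\,\E\|W\|_2^2/n=\beta$.

(iii) The computation in (ii), with $W$ in place of $F_k$, gives $I(Z;W)\ge\beta^2/2\ge1/(2e^2)$. If $\E d^2(W,U)\le1$, then $W$ and $U$ differ on average in at most $n/4$ coordinates. The binary rate-distortion formula then gives $r(\varepsilon)/n\ge D(\mathrm{Ber}(1/4)\|\mathrm{Ber}(1/2))\ge1/8$ for $\varepsilon\le1$. Since $1/8>1/(2e^2)$, the claim follows. \qed

\subsection{Proofs for Section~\ref{sec:tails}}

\paragraph{Proof of Theorem~\ref{thm:tail}.} For $P'\in\mathcal R_\delta$, the density of $P'_Z$ is an average of conditional expectations of $\dd P'/\dd P_{SW}$. It is thus bounded above and away from zero. Also, $\E_{P'}\Gamma_\ell=\langle P'_{ZW}-P'_Z\otimes Q,X\rangle$. Interchange the suprema over $\ell$ and $P'$, and apply Proposition~\ref{prop:dual}.

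If $\{\Gamma_\ell>\mathrm{CVaR}_\delta(\Gamma_\ell)\}$ had probability greater than $\delta$, conditioning on it would give a law with density at most $1/\delta$ under which the mean of $\Gamma_\ell$ exceeds $\mathrm{CVaR}_\delta(\Gamma_\ell)$. This is impossible. \qed

\subsection{Proofs for Section~\ref{sec:FT}}

\paragraph{Proof of Theorem~\ref{thm:FT}: upper bounds.} Let $G$ be an event of positive probability, and write $\E'$ for expectation under $\Pr[\,\cdot\,|G]$. We claim that
\begin{equation}\label{eq:FTcond}
\E'[X_\tau-\langle\mu,X\rangle]\le\kappa\,\E'\sI_\mu(\tau)+\kappa\Delta\,\psi_p^{-1}(2/\Pr[G]).
\end{equation}
The first assertion is the case in which $G$ is the whole space. For the second, let $\tau$ maximize $X_t-\kappa\sI_\mu(t)$, and let $G$ be the event that the asserted bound fails. If $\Pr[G]>\delta$, then \eqref{eq:FTcond} is violated.

To prove the claim, work under $\Pr[\,\cdot\,|G]$. We may assume $\E'\sI_\mu(\tau)<\infty$, so that $\mu(\{\tau\})>0$ a.s. Let $q$ attain the minimum defining $\kappa$. Fix $\theta\in[0,1]$, put $\varepsilon_k:=\Delta q^{\theta-k}$, and choose $K$ so that $\varepsilon_K$ is less than every nonzero distance in $T$. Starting from the sample point $\omega$ and $\tau_K:=\tau$, generate a Markov chain
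\[
\omega\to\tau_K\to U_K\to\tau_{K-1}\to U_{K-1}\to\dots\to\tau_0\to U_0.
\]
Here $U_k$ is drawn from $\mu$ conditioned on $B(\tau_k,\varepsilon_k)$, and $\tau_{k-1}$ is drawn from the conditional law of $\tau_k$ given $U_k$.

The pair $(\tau_{k-1},U_k)$ has the same law as $(\tau_k,U_k)$. Hence every $\tau_k$ has the law of $\tau$, and
\[
d(U_k,U_{k-1})\le d(U_k,\tau_{k-1})+d(\tau_{k-1},U_{k-1})\le(1+q)\varepsilon_k.
\]
Moreover, $U_K=\tau$, while $U_0$ has law $\mu$ and is independent of $\omega$.

Put $Y_k:=|X_{U_k}-X_{U_{k-1}}|/d(U_k,U_{k-1})$, with $0/0=0$, and $H_k:=-\log\mu(B(\tau_k,\varepsilon_k))$. Let $M_k$ be a transition kernel from $U_k$ to $U_{k-1}$. Given $(\omega,\tau_k)$, the pair $(U_k,U_{k-1})$ equals $(u,v)$ with probability at most $e^{H_k}\mu(u)M_k(v|u)$. Therefore
\[
\E'e^{Y_k^p-H_k}\le\sum_{u,v}\mu(u)M_k(v|u)\,\E'\exp\Big(\frac{|X_u-X_v|^p}{d(u,v)^p}\Big)\le\frac2{\Pr[G]}.
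\]
Jensen's inequality gives $\E'(Y_k^p-H_k)_+\le\log(1+2/\Pr[G])$. Since $Y_k\le H_k^{1/p}+(Y_k^p-H_k)_+^{1/p}$, we obtain $\E'Y_k\le f(\varepsilon_k)$, where
\[
f(\varepsilon):=\E'\Big[\Big(\log\frac1{\mu(B(\tau,\varepsilon))}\Big)^{1/p}\Big]+\psi_p^{-1}(2/\Pr[G]).
\]
By telescoping, the left-hand side of \eqref{eq:FTcond} is at most $(1+q)\sum_{k\ge1}\varepsilon_kf(\varepsilon_k)$. The average of this bound over $\theta\in[0,1]$ is $\frac{1+q}{\log q}\int_0^\Delta f(\varepsilon)\,\dd\varepsilon$, which proves the claim. \qed

\paragraph{Proof of Theorem~\ref{thm:FT}: optimality.} Fix $0<\gamma<\gamma'<1$, $b>1$, and an integer $m\ge2$. Asymptotic notation refers to a parameter $M\to\infty$.

\emph{The space.} Let $N_0=1$. For $1\le j\le m$, let $N_j$ be the least power of two with $\log N_j\ge(Mb^j)^p$. Let $T$ be the vertex set of the rooted tree of depth $m$ in which each vertex at depth $j-1$ has $N_j/N_{j-1}$ children. Form a new graph on $T$ as follows. Join each leaf to its ancestor at depth $i$ by an edge of length $b^{-i}$, for $1\le i<m$, and to the root by an edge of length $2$. Let $d$ be the path metric of this graph. Then $\Delta\le6$.

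\emph{The process.} Let $\tau$ be a uniformly random leaf, and let $a(u)$ be the depth of the last common ancestor of $u$ and $\tau$. Put
\[
Y_u:=\gamma M\big(\kappa\,a(u)\log b+\1\{u\text{ is an ancestor of }\tau\text{ of depth }1,\dots,m-1\}\big),
\]
and $X_u:=Y_u-\E Y_u$. We have $Y_u=0$ outside an event of probability at most $1/N_1$, so $\E Y_u\to0$ uniformly in $u$.

Consider an edge from a leaf $v$ to its ancestor $u$ at depth $i\ge0$, and let $j=a(v)$. The definition of $\kappa$ gives $0\le\kappa\log x\le1+x$ for $x\ge1$. There are three cases:
\begin{itemize}
\item if $j<i$ or $j=0$, then $Y_v=Y_u$;
\item if $j\ge i\ge1$, then $|Y_v-Y_u|=\gamma M|\kappa\log b^{j-i}-1|\le\gamma Mb^{j-i}$;
\item if $j>i=0$, then $|Y_v-Y_u|=\gamma M\kappa\log b^j\le2\gamma Mb^j$.
\end{itemize}
Let $V$ be $Y_v-Y_u$ divided by the length of the edge. Then $V=0$ if $j=0$, and $|V|\le\gamma Mb^j$ otherwise. Since $\Pr[a(v)=j]\le1/N_j$,
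\[
\E\psi_p(|V|/\gamma')\le\sum_{j=1}^m\exp\big(-(1-(\gamma/\gamma')^p)(Mb^j)^p\big)\to0.
\]
For large $M$, it follows that $\|V-\E V\|_{\psi_p}\le\gamma'+o(1)\le1$ on every edge. The triangle inequality along paths then gives $\|X_u-X_v\|_{\psi_p}\le d(u,v)$ for all $u,v\in T$. Also,
\[
\E\max_tX_t\ge\E X_\tau=\gamma\kappa Mm\log b-o(1).
\]

\emph{The measure.} Let $\mu$ give mass $1/((m+1)N_j)$ to each vertex at depth $j$. For a leaf $v$ and $1\le j\le m$, the integrand of $\sI_\mu(v)$ is at most $(1+o(1))Mb^j$ when $\varepsilon\ge b^{-j}$. For $j=m$ this bound holds for every $\varepsilon$. Splitting the integral at $b^{-m},\dots,b^{-1}$ gives
\[
\sI_\mu(v)\le(1+o(1))M\big(m(b-1)+6b+1\big).
\]
Now let $u$ have depth $1\le i<m$, and let $v$ be a leaf below it. The range $\varepsilon\le b^{-i}$ contributes at most $(1+o(1))M$ to $\sI_\mu(u)$. For larger $\varepsilon$ we have $B(u,\varepsilon)\supseteq B(v,\varepsilon-b^{-i})$. Hence $\sI_\mu(u)\le\sI_\mu(v)+(1+o(1))M$. At the root, $\sI_\mu=O(1)$.

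Insert these estimates into the assumed inequality, divide by $M$, and let $M\to\infty$. This yields
\[
\gamma\kappa\,m\log b\le\kappa'\big(m(b-1)+6b+2\big).
\]
Letting $m\to\infty$, then $b\downarrow1$ and $\gamma\uparrow1$, gives $\kappa'\ge\kappa$. \qed

\end{document}
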